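# A Lipschitz Quotient Mapping from a One-Dimensional Subset of ℝⁿ onto ℝⁿ for n ≥ 3, with an Application to Set-Valued Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the range of an H-Lipschitz set-valued mapping of $\mathbb R^n$, with nonempty compact values, which is strongly monotone with respect to a Lipschitz mapping. For $n\le2$ we prove that the range is the whole space. For every $n\ge3$ we construct such a mapping whose range has topological dimension one, the least possible value. Equivalently, a closed one-dimensional subset of $\mathbb R^n$ admits a Lipschitz quotient mapping onto $\mathbb R^n$. Consequently, for $n\ge3$ there is a quasivariational inequality satisfying the hypotheses of Cho, He, Cao and Huang whose solution tuple cannot be chosen continuously on any set of data of dimension at least two.

## 1. Introduction

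A Lipschitz, strongly monotone mapping of $\mathbb R^n$ is a homeomorphism onto $\mathbb R^n$, so the associated equation has a solution that depends continuously on the data. It is natural to ask how much of this remains true under the set-valued hypotheses used for variational inequalities.

In 2000, Cho, He, Cao and Huang [3] solved a class of implicit quasivariational inequalities whose leading mapping $F$ is H-Lipschitz and strongly monotone with respect to a Lipschitz mapping $T$. In 2001, Liu and Li [12] observed that hypotheses of this kind force single-valuedness. Here their argument applies to $T\circ F$, but not to $F$. In finite dimensions, $F$ is the inverse of a Lipschitz quotient mapping defined on a closed subset of the space.

Lipschitz quotient mappings were studied systematically by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2]. Those of the plane are complex polynomials composed with homeomorphisms [9]. See [5, 8] for later work on planes, and [4] for an unexpected example from $\mathbb R^3$ to $\mathbb R^2$. In these examples and structure theorems the domain is a manifold. On the topological side, Wilson [14] constructed light open mappings of the Menger curve onto all nondegenerate Peano continua, without Lipschitz estimates.

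In this paper, we obtain this rise in dimension with linear estimates in both directions. For $n\ge3$, we construct a Lipschitz quotient mapping from a closed one-dimensional set $X\subset\mathbb R^n$ onto $\mathbb R^n$. The ambient dimension cannot be lowered, since Lipschitz mappings do not raise Hausdorff dimension. We also prove that no proper closed subset of the plane has the plane as a Lipschitz quotient, which extends the Lipschitz case of [9] to closed domains. To our knowledge, both results are new. They mark a limit on any stability theorem that could be added to the existence theorem of [3].

The construction borrows several ideas: thick realizations of graphs [11], labyrinths with alternating openings [10], totally disconnected sets which lengthen the paths avoiding them [7], and the flattening of a function on thin strips [1]. The planar proof uses lifted segments as in [2], and a triod argument in the spirit of Moore [13].

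## 2. Preliminaries

Let $CB(\mathbb R^n)$ be the family of nonempty compact subsets of $\mathbb R^n$, with the Hausdorff metric $H$. The problem of [3] is to find $u$, $x\in Fu$, $y\in Gu$ and $z\in Su$ such that $g(u)\in K(u)$ and
$$0\ge\langle N(y,g(z)),v-g(u)\rangle-\rho\langle Tx-f,v-g(u)\rangle\qquad(v\in K(u)).\tag{2.1}$$

**Definition 2.1.** Let $T:\mathbb R^n\to\mathbb R^n$ and $F:\mathbb R^n\to CB(\mathbb R^n)$. The pair $(F,T)$ is *admissible* if, for some $\alpha,\beta,\eta>0$, the mapping $T$ is $\beta$-Lipschitz and
$$H(Fu,Fu')\le\eta|u-u'|,\qquad\langle Tx-Tx',u-u'\rangle\ge\alpha|u-u'|^2$$
whenever $x\in Fu$ and $x'\in Fu'$.

**Definition 2.2.** Let $X\subset\mathbb R^n$ be nonempty and closed. A mapping $T:X\to\mathbb R^n$ is a *Lipschitz quotient mapping* with constant $L$ if it is $L$-Lipschitz and, for all $x\in X$ and $r>0$,
$$T(X\cap\bar B(x,Lr))\supset\bar B(Tx,r).\tag{2.2}$$

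**Lemma 2.3.** *If $(F,T)$ is admissible, then $X=\bigcup_uFu$ is closed and $F=\Pi^{-1}$ for a Lipschitz quotient mapping $\Pi:X\to\mathbb R^n$.*

*Proof.* Let $x,x'\in Fu$ and $e\in\mathbb R^n$. Choose $x_t\in F(u+te)$ with $x_t\to x$ as $t\downarrow0$. Then $\langle Tx_t-Tx',e\rangle\ge0$. Since $e$ is arbitrary, $Tx=Tx'$, as in [12].

Thus $T\circ F$ is single-valued, Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection. Put $\Pi=(T\circ F)^{-1}\circ T|_X$. Its fibres are the sets $Fu$, and the H-Lipschitz condition gives (2.2). If $x_i\in Fu_i$ and $x_i\to x$, then $u_i=\Pi x_i$ converges to some $u$, and $x\in Fu$. ∎

**Lemma 2.4.** *Let $X\subset\mathbb R^n$ be closed and $T:X\to\mathbb R^n$ continuous.*

(i) *If at each $x\in X$ the inclusion (2.2) holds for some arbitrarily small $r>0$, then it holds for all $x$ and $r$.*

(ii) *In that case every Lipschitz curve through $Tx$ has a Lipschitz lift through $x$, with constant multiplied by at most $L$.*

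*Proof.* (i) Given $x_0$ and $y$, minimize $|Tx-y|$ on the compact set
$$\{x\in X:|x-x_0|+L|Tx-y|\le L|Tx_0-y|\}.$$
A positive minimum could be decreased by lifting a small step towards $y$.

(ii) Lift the points of finer and finer partitions successively, and apply the Arzelà–Ascoli theorem. ∎

We write $\dim$ for covering dimension and use two facts from [6]. A separable metric space which is a countable union of closed sets of dimension at most one has dimension at most one. A compact metric space has dimension at most one if it has continuous mappings into such spaces with fibres of arbitrarily small diameter.

## 3. The Iterative Construction

In this section $n\ge3$, and letters no longer have their meaning from (2.1). Constants depending only on $n$ are denoted by $K$. We put $\mathbf 1=(1,\dots,1)$, and $aQ$ is the concentric dilate of a cube $Q$.

We shall repeatedly replace a thick graph by Cantor sets and a finer thick graph inside it. The main difficulty is to keep the ratio of length to width of the edges from growing.

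**Definition 3.1.** Put $\Delta=2(30n)^n$. A *network* is a countable directed graph, with loops allowed. Each node $v$ carries a closed dyadic cube $Q_v$ with centre $y_v$ and side $r_v\le1$, and:

(i) if $v\to w$, then $Q_w$ meets $7nQ_v$ and $1/2\le r_w/r_v\le2$;

(ii) $7nQ_v\subset\bigcup_{v\to w}Q_w$;

(iii) all in-degrees and out-degrees are at most $\Delta$.

Fix $2\Delta$ marked points in $(0,1)^{n-1}$, at distance at least $10b$ from one another and from the boundary, where $b=b(n)>0$. The *model* $\mathcal M$ of a network is built from two kinds of pieces, whose first coordinate is called *height*.

- A node $v$ gives a *column* $(0,r_v)^n$, of size $r_v$.
- An arc $e=(v\to w)$ gives a *pipe* $[0,r_w]\times B^{n-1}(br_w)$, of size $r_w$.

Glue the bottom of this pipe to the top of column $v$, and its top to the bottom of column $w$. The gluings are translations, centred at scaled marked points, and each marked point of a column is used at most once.

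Prolonging the pipe vertically through both columns gives its *route*
$$R_e=(0,r_v+2r_w)\times B^{n-1}(br_w).$$
The routes are disjoint. We give $\mathcal M$ its flat length metric, and $\partial\mathcal M$ denotes the set of points added by completion.

For $C\ge1$, a *$C$-drawing* is an injection $\iota:\mathcal M\to\mathbb R^n$ which is locally $L_0$-bi-Lipschitz after all heights are multiplied by $C$. The constant $L_0$ is fixed by the next lemma. By invariance of domain and lifting of segments, $\iota(\mathcal M)$ contains the ball about $\iota(x)$ of radius $\operatorname{dist}(x,\partial\mathcal M)/L_0$.

The *skeleton* is the graph whose vertices are the tops and bottoms of the columns and whose edges are the columns and pipes. The size of an edge $a$ is denoted by $r_a$.

**Lemma 3.2.** *There are $L_0,K_0$, depending only on $n$, with the following property. Let $0<\theta\le1/K_0$ and $A=K_0/\theta$, and let $\varrho:\mathbb R^n\to[0,\infty)$ be bounded and 1-Lipschitz. Suppose that the skeleton is mapped into $\mathbb R^n$, each edge $a$ becoming a curve $\gamma_a$, so that:*

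(a) *each ball $B(x,\varrho(x)/2)$ meets at most $2\Delta+2$ of the curves;*

(b) *$Ar_a\le\varrho\le\theta Cr_a$ on $\gamma_a$;*

(c) *$\gamma_a$ has length at most $Cr_a/K_0$, and every curve in $\{\varrho>0\}$ with the same ends has length at least $\theta Cr_a$.*

*Then there is a $C$-drawing which maps each piece $a$ into $\bigcup_{x\in\gamma_a}B(x,\varrho(x)/2)$.*

*Proof.* Decompose $\{\varrho>0\}$ into the maximal dyadic cubes $J$ with $10\operatorname{diam}J\le\min_J\varrho$. Their sides $l_J$ are comparable to $\varrho$. Assign to each vertex a cube containing it.

Join the end cubes of $\gamma_a$ by a simple chain of face-adjacent cubes meeting $\gamma_a$. By (b) and (c), the curve is not contained in any of the doubled cubes, and these have bounded overlap. Hence, along the chain,
$$\theta Cr_a/K\le\sum l_J\le KCr_a/K_0.$$

Each cube belongs to at most $2\Delta+2$ chains. Let the chains cross common faces perpendicularly at distinct prescribed points. Since $n\ge3$, we can complete them inside each cube to an embedded polygonal graph, with turning angles at most $\pi/2$. At a top vertex, let the column leave downwards and the pipes leave in the directions $(1,m-m_0)$, where $m$ is the marked point and $m_0$ is the centre of $(0,1)^{n-1}$. At a bottom vertex reverse the heights.

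Only finitely many patterns occur in a cube, up to scale. Thus each arc has length at most $Kl_J$ in $J$. Its segments, and the distances between nonadjacent segments, are at least $l_J/K$. For large $K_0$, its total length is at most $Cr_a$.

In each cube of the chain, add rectangular teeth to one segment. Give them height $l_J/K$, and width and spacing $100nr_a$. By (b), there is room for $A/K$ teeth per cube. They can add a total length of at least $A\theta Cr_a/K\ge Cr_a$. Add teeth one at a time until the length lies in $[Cr_a,2Cr_a]$.

At a top vertex insert a translate of the end of the stretched column, with the vertex on its axis at depth $r_v$. The outgoing rays pass through the marked points, so the pipes can follow them as disjoint sheared cylinders. Treat bottom vertices in the same way.

Carry each cross-section along its polygon, rotating it near the corners and, within its own hyperplane, once more to match the other end. The orientations agree because all the inserted ends are translates of the model. All segments and clearances are large compared with the cross-sections, so the result is injective and has local distortion bounded in terms of $n$. ∎

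For an arc $e=(v\to w)$, define its *sheet* by
$$S_e=(6n+j/\Delta)Q_w,$$
where $j\in\{1,\dots,\Delta\}$ is different for different arcs ending at $w$.

**Lemma 3.3.** *There are $d,C,L_1$, depending only on $n$, with the following property. Given a network with a $C$-drawing $\iota$, there are nonempty totally disconnected compact sets $E_e\subset\operatorname{int}S_e$, mappings $\Psi_e:E_e\to R_e$, and a new network with a $C$-drawing $\iota'$ of its model $\mathcal M'$. Each new node belongs to one sheet. With $E^*=\bigcup_e\Psi_e(E_e)$ and $e=(v\to w)$, the following hold.*

(P1) *The new cubes $Q$ belonging to $S_e$ meet $S_e$ and cover $S_e\setminus E_e$. Their sides satisfy $r_Q\le dr_w$ and $r_Q\le\operatorname{dist}(Q,E_e)\le L_1r_Q$.*

(P2) *$\Psi_e$ is $L_1$-bi-Lipschitz, and its image has distance at least $r_w/L_1$ from the rest of $E^*$.*

(P3) *$\iota'(\mathcal M')\subset\iota(\mathcal M\setminus E^*)$. A point of $E^*\cup\iota^{-1}\iota'(\mathcal M')$ in a piece of size $r$ has distance at least $r/L_1$ from $\partial\mathcal M$.*

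(P4) *Let $Q$ belong to $S_e$, and let $x$ lie in its column or in an incident pipe. Then $\iota^{-1}\iota'(x)$ lies in pipe $e$ or in column $v$ or $w$. Its distance from $\Psi_e(q)$ is at most $L_1\operatorname{dist}(q,Q)$ for every $q\in E_e$.*

*Proof.* We choose parameters in the order
$$\theta,\qquad\nu,\qquad\lambda,\qquad1/\Lambda,\qquad d,\qquad1/C,$$
each sufficiently small in terms of its predecessors. The number $d$ is a power of two. Besides depending on $n$, constants $K_1$ may depend on $\theta$, constants $K_2$ also on $\nu,\lambda$, and constants $K_3$ also on $\Lambda,d$. None of them depends on $C$.

When working on one sheet, we normalize $r_w=1$ and $y_w=0$ and omit the index $e$. There are only finitely many possibilities for $(Q_v,S)$, so all constants are uniform.

**Step 1. A height function.** Put
$$\tau_v(y)=\frac{r_v}2+\theta\langle y-y_v,\mathbf 1\rangle,\qquad\tau_w(y)=r_v+\frac32+\theta\langle y-y_w,\mathbf 1\rangle.$$
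These are heights in the route, near the middles of the two columns. Read as a height in its column, each function depends only on the node. Their difference is a constant in $[1,3]$.

Choose a smooth $\psi$ which is zero on $[0,n]$ and constant on $[n+3,\infty)$, with $0\le\psi'\le1$ and $\psi'=1$ on $[n+1,n+2]$. Let $m=\lceil2/\theta\rceil$. Choose a smooth nondecreasing $\phi$ which starts at zero, rises by one on each of $2m$ disjoint closed intervals $I_j\subset(n+1,n+2)$, and is otherwise locally constant. Define the $C^1$ function
$$\tau_0(y)=\tau_v(y)+n\theta\psi(|y|)+\theta'\Big(\phi(|y|)+\operatorname{dist}(\phi(|y|),2\mathbb Z)\frac{y_1}{|y|}\Big),$$
where $\theta'\in(0,\theta]$ is chosen so that $\tau_0=\tau_w$ for $|y|\ge n+3$.

On the shell $|y|\in I_j$, the last term has radial derivative $\theta'\phi'(|y|)(1\pm y_1/|y|)\ge0$. This vanishes on one ray. Let $Z_j$ be the shell with a sufficiently narrow open cone about that ray removed, and put $Z=\bigcup_jZ_j$. Then $|\nabla\tau_0|\le3n\theta$ off $Z$. For $n+1\le|y|\le n+2$, the radial derivative is at least $(n-\sqrt n)\theta$.

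Take a fine cubical grid of mesh $1/N$, where $4\Delta$ divides $N$, and cut each cube into its $n!$ standard simplices. Interpolate $\tau_0$ linearly. Perturb slightly the values at vertices with $n-\frac12<|y|<2n+\frac12$, so that adjacent vertices have different values. At other adjacent vertices this already holds, because $\langle y,\mathbf 1\rangle$ is nonconstant on every edge.

The resulting function $\tau$ equals $\tau_v$ on $2Q_w$ and $\tau_w$ on $\partial S$. It satisfies $|\nabla\tau|\le4n\theta$ off $Z$, and still has a positive lower bound for its radial derivative on $n+1\le|y|\le n+2$.

Divide $S$ into *plates*. For each $j$, the simplices meeting $Z_j$ form one plate. Every other simplex is a plate by itself. The union $Y$ of the boundaries of the plates is disjoint from $Z$.

On each plate $P$ there is a $\theta$-Lipschitz mapping $z:P\to\mathbf 1^\perp$ for which $(\tau,z)$ is a $K_1$-bi-Lipschitz embedding. On a single simplex take $z$ affine. On the plate containing $Z_j$, take a small multiple of the stereographic projection of $y/|y|$ from the omitted ray.

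Integration parallel to an edge of each facet gives, for every interval $I$,
$$\operatorname{vol}\{y\in S:\operatorname{dist}(y,Y)\le4\nu,\ \tau(y)\in I\}\le K_1\nu|I|.\tag{3.1}$$
We require $4\nu<\operatorname{dist}(Y,Z)$.

**Step 2. The set $E$.** Put $d_k=100^{-k}d$. The *boxes of level* $0$ are the products of intervals $[j\lambda+d,(j+1)\lambda]$, $j\in\mathbb Z$. To obtain those of level $k$, remove from each box of level $k-1$ the central open slab of width $d_k$ perpendicular to $e_i$, where $i\equiv k\pmod n$.

We may assume $\Lambda d\le\lambda/100$. The sides of a box of level $k$ then exceed $\Lambda d_k$, and their ratios are at most $3$. The limit set is a product $\prod_i\mathcal C_i$ of $\lambda$-periodic totally disconnected sets. The complement of $\mathcal C_i$ has density $\mu_i\le2d/\lambda$.

Let $g_i$ be the periodic function with $g_i(0)=0$ and $g_i'=1_{\mathbb R\setminus\mathcal C_i}-\mu_i$. Then $|g_i|\le2d$. Put $\Theta=\operatorname{Lip}(\tau)/\theta$, and require $\Theta\sum\mu_i\le1/2$. On each plate define $s(y)$ and $u(y)$ by
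$$s+\Theta\sum_ig_i(s+z_i(y))=\tau(y),\qquad u=s\mathbf 1+z.$$
The left side has slope in $s$ between $1/2$ and $1+n\Theta$. Hence $u$ is a $K_1$-bi-Lipschitz embedding and $|s-\tau|\le K_1d$.

If exactly $p$ coordinates $u_i$ lie outside $\mathcal C_i$, then almost everywhere
$$1+\Theta\sum g_i'\ \ge\ \tfrac12+\Theta p\ \ge\ \Theta\sum|g_i'|.$$
Differentiating the defining equation therefore gives
$$|\nabla s|\le\frac{|\nabla\tau|}{1/2+\Theta p}+\theta.\tag{3.2}$$

For each plate $P$, *retain* the boxes of level $0$ contained in $u(\{y\in P:\operatorname{dist}(y,Y)\ge2\nu\})$. Let $E$ consist of the points whose image lies in a retained box and in $\prod_i\mathcal C_i$.

If $\operatorname{dist}(y,Y)\ge3\nu$, then every box of level $0$ within distance $\lambda$ of $u(y)$ is retained, since $\lambda$ is small. Thus $E$ is nonempty and
$$\operatorname{dist}(y,E)\le K_1d\qquad\text{if }\operatorname{dist}(y,Y)\ge3\nu.\tag{3.3}$$

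Put $\omega=\min(1,\operatorname{dist}(\cdot,Y)/\nu)$ and $h=\omega s+(1-\omega)\tau$. Then $h$ is Lipschitz on $S$, and
$$h=\tau\ \text{ on }Y,\qquad|h-\tau|\le K_1d,\qquad|\nabla h|\le10n\theta\ \text{ a.e. on }S\setminus E.\tag{3.4}$$
For the last estimate, use (3.2) with $p\ge1$ on $Z\setminus E$. Off $Z$, use $|\nabla\tau|\le4n\theta$ and $K_1d/\nu\le\theta$.

Thus $h$ runs from one column to the other, although it varies slowly outside $E$.

**Step 3. The new network.** Fix a power of two $M\ge100n^2$, depending only on $n$, and put $\delta=\min(\operatorname{dist}(\cdot,E),d)$. The new nodes belonging to $S$ are the maximal dyadic cubes $Q$ with $Mr_Q\le\min_Q\delta$ that meet $S$. Choose $p_Q\in Q\cap S$.

We have $Mr_Q\le\delta\le2.01Mr_Q$ on $Q$, and $0.96Mr_Q\le\delta\le2.05Mr_Q$ on $7nQ$. Hence the cubes of this sheet meeting $7nQ$ have sides between $r_Q/2$ and $2r_Q$. If $7nQ\subset S_e$, draw arcs from $Q$ to all these cubes.

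Otherwise choose $y\in7nQ\cap\partial S_e$ and an arc $e'=(w\to w')$ with $y\in Q_{w'}$. Draw arcs from $Q$ to all cubes belonging to $S_{e'}$ that meet $7nQ$. The point $y$ lies in a hyperplane of the grid on $S_{e'}$, so it belongs to $Y$ on both sheets. The cubes concerned therefore have sides $dr_w/M$ and $dr_{w'}/M$.

Conditions (i) and (ii) of Definition 3.1 follow. The boundaries of different sheets of arcs ending at $w$ are at least $r_w/(2\Delta)$ apart. Thus a node receives arcs from at most one sheet besides its own. A volume count gives at most $(30n)^n$ neighbours on each sheet, which proves (iii). Property (P1) also holds.

For every new arc $Q\to Q'$, (3.4) gives
$$|h(p_Q)-h(p_{Q'})|\le\tfrac14\ell\min(r_Q,r_{Q'}),\qquad\ell=K\theta,\tag{3.5}$$
where we take $\ell\ge2L_0\theta$. For an arc between sheets, heights are compared in column $w$, where the two height functions agree at $y$.

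**Step 4. The mapping $\Psi$.** Work in one retained box $B$, using the maximum norm. At a cut of level $k$ perpendicular to $e_i$, translate the half with larger $i$th coordinate by $\Lambda d_k(e_i-e_{i+1})$, with indices modulo $n$.

Let $u^*$ be the final position of $u\in B\cap\prod_i\mathcal C_i$. For a box $B'$ of level $k$, let $B'^*$ be its position after the first $k$ translations. If $u,u'$ are first separated at level $j$, then
$$\|u-u'\|\ge d_j,\qquad\|u^*-u'^*\|\ge\tfrac12\Lambda d_j,\qquad\|(u^*-u)-(u'^*-u')\|\le2\Lambda d_j.$$
Put $D_k=\Lambda d_k/10$. Summing the same geometric series gives the following statement.

(∗) The boxes $B'^*$ of level $k$ are at least $5D_k$ apart. Each is within Hausdorff distance $D_k/5$ of the set of points $u^*$ arising from it.

Inside the cross-sectional disc $B^{n-1}(b/2)$ of the route, reserve a disc of radius $b/8$. In the remainder choose one disc for each retained box of each plate, with radii and separations at least $1/K_2$. Identify $\mathbf 1^\perp$ with $\mathbb R^{n-1}$, write $\bar u=\frac1n\sum u_i$, and put
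$$\Phi_B(u)=\big(\bar u,\ o_B+\kappa(u-\bar u\mathbf 1)\big).$$
Choose $o_B$ and $\kappa\ge1/K_2$ so that the unit neighbourhood of $B$ is mapped over the middle half of its disc.

Define $\Psi(q)=\Phi_B(u(q)^*)$. This point has height $h(q)$. For $q,q'$ from the same retained box,
$$|q-q'|/K_2\le|\Psi q-\Psi q'|\le K_2\Lambda|q-q'|.\tag{3.6}$$
Points from different retained boxes are at least $d/K_1$ apart, and their images are at least $1/K_2$ apart. This proves (P2).

**Step 5. Available curves.** We shall represent the column of a node $Q$, of side $r=r_Q$, by a vertical segment $\sigma_Q$. It has half-length $\ell r$ and is centred at height $h(p_Q)$.

Call $Q$ *near* if $p_Q$ satisfies the distance bound in (3.3), and *far* otherwise. A far node has $r=d/M$ and $\operatorname{dist}(p_Q,Y)<3\nu$. Its segment may be placed anywhere over the reserved disc.

Let $Q$ be near, and let $q_Q\in E$ be nearest to $p_Q$. These points lie in the same plate, and $r\le|p_Q-q_Q|\le K_1r$. Let $k$ be the first level for which $d_k$ is less than the distance from $u(p_Q)$ to $u(E\cap P)$. Then $r/K_1\le d_k\le K_1r$.

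The box $B'$ of level $k$ containing $u(q_Q)$ cannot contain $u(p_Q)$, since all its points are within $d_{k+1}$ of $u(E\cap P)$. Hence both points are within $K_1r$ of a point on a facet of $B'$, perpendicular to $e_i$, say. Move the corresponding point of $B'^*$ outwards by $\pm D_k(e_i-e_{i+1})$, and apply $\Phi_B$.

By (∗), for large $\Lambda$ this gives a disc of horizontal positions, of radius $\Lambda r/K_2$, for all of which
$$\operatorname{dist}(x,E^*)\ge\Lambda r/K_2,\qquad|x-\Psi(q_Q)|\le K_2\Lambda r\qquad(x\in\sigma_Q).\tag{3.7}$$
The first inequality also holds for far nodes, since $\Lambda d$ is small.

Now let $Q\to Q'$ be an arc. Choose any available segments, and any height within $\frac14\ell\min(r_Q,r_{Q'})$ of $h(p_Q)$. By (3.5), both segments contain a point at this height.

These two points are at most $K_3r$ apart. If both nodes are near and use the same retained box, this follows from (3.6) and (3.7). In all other cases $r\ge d/K_1$, and the bound is immediate.

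Join the points by a horizontal straight segment, in their common route or near the middle of their common column. In each retained box of the sheets passing through this cross-section, choose a level $k$ for which $D_k$ is a sufficiently small $K_2$-comparable multiple of $\Lambda r$. Enlarge the boxes $B'^*$ by $D_k$ and apply $\Phi_B$. By (∗), the resulting convex bodies are disjoint, miss the two endpoints, and contain the $\Lambda r/K_2$-neighbourhood of the corresponding part of $E^*$.

Replace each chord through one of these bodies by a path on the boundary of its horizontal section. This multiplies length by at most $K_2$. Indeed, for boxes with bounded side ratios, the sections $\sum u_i=\text{const}$ have bounded eccentricity: they are regular simplices near the two extreme vertices and form a compact nondegenerate family elsewhere. Their boundaries are uniformly quasiconvex because $n-1\ge2$.

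We obtain a horizontal *connector* of length at most $K_3r$, at distance at least $\Lambda r/K_2$ from $E^*$. All segments and connectors have distance at least $r_w/K$ from $\partial\mathcal M$.

**Step 6. Choosing the curves.** On the whole model, without normalization, put
$$\varrho(x)=\min\Big\{\frac{A_2}{\Lambda}\operatorname{dist}(x,E^*),\ A_1d\operatorname{dist}(x,\partial\mathcal M)\Big\}.$$
Take $A_1=KA$ and $A_2=K_2A$ so large that $\varrho\ge2Ar_Q$ on every available segment or connector at $Q$. On these curves we also have $\varrho\le K_3r_Q$.

For large $\Lambda$ and small $d$, the function $\varrho\circ\iota^{-1}$, extended by zero, is 1-Lipschitz on $\mathbb R^n$. It is positive exactly on $\iota(\mathcal M\setminus E^*)$.

Enumerate the nodes. We choose $\sigma_Q$ at distance greater than $2L_0\max_{\sigma_Q}\varrho$ from all earlier segments. There are two cases.

*Far nodes.* Here $\varrho\le K_1d$. Only far nodes of the same sheet, with heights within $K_1d$, can interfere. By (3.1) and (3.4), there are at most $K_1\nu d^{1-n}$ of them. Each excludes horizontal positions of measure at most $K_1d^{n-1}$. For small $\nu$, they do not exhaust the reserved disc.

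*Near nodes.* Here $\varrho\le K_2r$. By (3.7), an interfering node $Q'$ uses the same retained box and has side $K_2$-comparable to $r$. By (3.6), its point $u(p_{Q'})$ lies

- within $K_2\Lambda r$ of $u(p_Q)$;
- within $K_2r$ of the hyperplane $\bar u=h(p_Q)$;
- within $K_2r$ of a facet of a box whose level $k$ has $d_k$ comparable to $r$.

These boxes have sides at least $\Lambda r/K_2$, so only $K_2$ facets are involved. Each is transverse to the hyperplane. A volume count gives at most $K_2\Lambda^{n-2}$ interfering nodes. They exclude measure at most $K_2\Lambda^{n-2}r^{n-1}$ from a disc of measure at least $(\Lambda r)^{n-1}/K_2$. For large $\Lambda$, a position remains.

Next choose the connectors. Two of them can meet the same ball in Lemma 3.2(a) only if their sizes are $K_3$-comparable and their segments lie within $K_3r$, in neighbouring pieces. The segments are separated, so each connector has at most $K_3$ such competitors. We may therefore choose the heights successively so that competing connectors differ in height by at least $r/K_3$. For large $C$, no two connectors meet the same ball.

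Represent the pipe $Q\to Q'$ by the curve which starts at the top of $\sigma_Q$, descends to the connector, follows it, and descends to the bottom of $\sigma_{Q'}$. Apply $\iota$ to all the curves.

Each ball in Lemma 3.2(a) meets at most one vertical segment and one connector, so (a) holds. Condition (b) holds for large $C$. The length of a curve is at most
$$L_0(K\theta C+K_3)r_a\le Cr_a/K_0,$$
by the choice first of $\theta$ and finally of $C$. Its ends differ in height by at least $\ell r_a\ge2L_0\theta r_a$. Height is single-valued on a neighbourhood of the curve whose vertical extent is much larger than $r_a$. This gives the lower bound in (c).

Lemma 3.2 now supplies a drawing with the same $C$ and $L_0$. Its pieces stay close to the chosen curves, so (P3) and (P4) follow from Step 5 and (P2). ∎

**Algorithm 3.1.** Start with the network of all unit dyadic cubes, where $v\to w$ if $Q_w$ meets $7nQ_v$. Embed its skeleton periodically in $\mathbb R^n$ by general position. Dilate by $a=C/K$, with $K$ large. For small $\theta$ and large $C$, Lemma 3.2 applies with $\varrho\equiv A$ and gives a drawing $\iota_0$.

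Apply Lemma 3.3 repeatedly, obtaining drawings $\iota_k$ with open images $W_0\supset W_1\supset\cdots$. Taking the union over the arcs of stage $k$, put
$$X_k=\bigcup_e\iota_k\Psi_e(E_e)\subset W_k\setminus W_{k+1},\qquad T(\iota_k\Psi_e(q))=q.$$
Finally, let $X$ be the closure of $\bigcup_kX_k$.

## 4. Existence and Rigidity Theorems

**Theorem 4.1.** *For every $n\ge3$ there is $L=L(n)$ with the following property. For each $\varepsilon>0$ there are a closed set $X\subset\mathbb R^n$ with $\dim X=1$ and a Lipschitz quotient mapping $T:X\to\mathbb R^n$, with constant $L$, such that $|Tx-x|\le\varepsilon$ on $X$.*

*Proof.* We use Algorithm 3.1. Constants $L$ may now depend on all the parameters, and hence only on $n$.

For $x\in W_k$, let $v_k(x)$ be the node of the column, or the head of the pipe, containing $\iota_k^{-1}x$. Let $r_k(x)$ be its size. Put $r_k(x)=0$ outside $W_k$. Then $r_k\le d^k$.

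By (P3), there is $c>0$ such that
$$B(x,cr_k(x))\subset W_k\qquad(x\in X_k\cup W_{k+1}),\tag{4.1}$$
and this ball meets only the piece containing $x$ and adjacent pieces.

Let $x\in X_j$ and $j\ge k$. If $j>k$, then by (P4) the node $v_{k+1}(x)$ belongs to the sheet of an arc incident with $v_k(x)$. Summing a geometric series gives
$$|Tx-y_{v_k(x)}|\le Kr_k(x),\tag{4.2}$$
with $K$ independent of $d$. By (P1) and (P4), there are an arc $e$ incident with $v_k(x)$ and a point $q\in E_e$ such that
$$\operatorname{dist}(\iota_k^{-1}x,\Psi_eq)+|Tx-q|\le Lr_{k+1}(x).\tag{4.3}$$
Also, (4.2) at stage $0$ gives $|x-aTx|\le L$.

*The Lipschitz estimate.* Let $x\ne x'$ belong to $\bigcup_jX_j$. If $|x-x'|\ge c$, use the last inequality. Otherwise let $k$ be the largest index with
$$|x-x'|<c\max(r_k(x),r_k(x')).$$
By (4.1), both points lie in $W_k$, and their distance in the model is at most $L_0|x-x'|$. By maximality, the errors in (4.3) for both points are at most $L|x-x'|$.

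The corresponding points $q,q'$ satisfy $|q-q'|\le L\operatorname{dist}(\Psi_eq,\Psi_{e'}q')$ by (P2). If $e\ne e'$, we use here that the arcs are a bounded number of steps apart, so $|q-q'|\le Kr_k(x)$. Hence $T$ is Lipschitz and extends to $X$.

*The points of $X$.* We claim that every $x\in X$ lies in some $X_k$ or in all the $W_k$. Write $x=\lim x_i$ with $x_i\in\bigcup_jX_j$. By (4.1), $x\in W_0$.

Suppose that $x\in W_k\setminus X_k$. The set $X_k$ is relatively closed in $W_k$, so (4.3) bounds $r_{k+1}(x_i)$ away from zero. Then (4.1) gives $x\in W_{k+1}$, proving the claim. In particular, (4.1) and, by continuity, (4.2) hold throughout $X\cap W_k$.

*The covering estimate.* We first prove:

(∗∗) For a node $v$ of any stage, every $y\in7nQ_v$ is attained by $T$ within distance $Lr_v$ of the drawn column of $v$.

Choose $e=(v\to w)$ with $y\in Q_w$. If $y\in E_e$, we are done. Otherwise $y$ lies in a new cube belonging to $S_e$. Its side is at most $2dr_v$, and its column lies within $Lr_v$. Repeat the argument with this node. If the process never stops, the columns converge to a point. Points of the nonempty sets $\iota_k\Psi_e(E_e)$ met along the way converge to the same point, and their values converge to $y$. This proves (∗∗).

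Let $x=\iota_k\Psi_e(q)$, and let $y\in S_e$. If $y\in E_e$, then (P2) gives a preimage within $L|y-q|$ of $x$. Otherwise $y$ lies in a new cube with side at most $|y-q|$, and (P4) and (∗∗) give the same conclusion. Since $q\in\operatorname{int}S_e$, (2.2) holds at $x$ for all small $r$.

Now let $x\in X\cap\bigcap_kW_k$. The node $v_{k+1}(x)$ belongs to a sheet $S_e$, with $e=(v\to w)$. By (4.2), $Tx$ is within $Kdr_w$ of $S_e$. For small $d$,
$$\bar B(Tx,r_w/2)\subset7nQ_w.$$
By (∗∗), this ball is covered within distance $Lr_w$ of $x$. These radii tend to zero as $k\to\infty$. Lemma 2.4(i) shows that $T$ is a Lipschitz quotient mapping.

*The dimension.* On $W_k$, collapse each drawn column to one of its points. Map each pipe, according to height, onto the straight segment between the two chosen points. Leave $X\setminus W_k$ fixed.

The resulting mapping of $X$ moves $x$ by at most $Lr_k(x)$. It is therefore continuous by (4.1), and its fibres have diameter at most $2Ld^k$. Its image lies in a countable union of segments and totally disconnected compact sets. The two dimension facts in Section 2 give $\dim X\le1$. By Lemma 2.4(ii), $X$ contains an arc, so $\dim X=1$.

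Finally, replace $X$ by $(t/a)X$ and $T$ by $x\mapsto tT(ax/t)$. The constants do not depend on $t$, and the distance from the identity tends to zero with $t$. ∎

The restriction $n\ge3$ is necessary.

**Theorem 4.2.** *Let $n\le2$, let $X\subset\mathbb R^n$ be nonempty and closed, and let $T:X\to\mathbb R^n$ be a Lipschitz quotient mapping. Then $X=\mathbb R^n$.*

*Proof.* A Lipschitz lift of a straight line is a bi-Lipschitz embedding of $\mathbb R$. This settles $n=1$. Let $n=2$.

First, the fibres are countable. Otherwise some fibre $T^{-1}(y)$ has a bounded infinite subset. Take unit vectors $a_1,a_2,a_3$ at mutual angles $2\pi/3$. From each point of the subset lift the three segments $[y,y+a_i]$.

By the pigeonhole principle, there are three starting points $x_1,x_2,x_3$ whose $i$th lifts end, for each $i$, in a closed disc of radius $1/(5L)$ centred at one of these ends. Let $U_i$ be this disc together with the three $i$th lifts, with their starting points omitted. The Lipschitz bound shows that the $U_i$ are disjoint and miss $x_1,x_2,x_3$. Each $U_i\cup\{x_1,x_2,x_3\}$ contains a triod with ends $x_1,x_2,x_3$. This embeds $K_{3,3}$ in the plane, which is impossible.

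Suppose now that $\Omega$ is a component of $\mathbb R^2\setminus X$. For $x\in\partial\Omega$, lift the horizontal line through $Tx$ to a curve $\gamma_x$ through $x$. It divides the plane into two components. Let $V_x$ be the one that does not contain $\Omega$.

If $Tx$ and $Tx'$ have different second coordinates, then $\gamma_x$ and $\gamma_{x'}$ are disjoint. Each meets $\overline\Omega$, so each lies on the $\Omega$-side of the other. Hence $V_x\cap V_{x'}=\emptyset$. There are therefore only countably many second coordinates in $T(\partial\Omega)$. The same argument applies to first coordinates.

It follows that $\partial\Omega$ is countable. Its complement is then connected and equals $\Omega$. Thus $X$ is countable, contrary to $T(X)=\mathbb R^2$. ∎

From these theorems we obtain the following result for problem (2.1).

**Theorem 4.3.**

(i) *If $n\le2$ and $(F,T)$ is admissible, then $\bigcup_uFu=\mathbb R^n$.*

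(ii) *If $n\ge3$ and $\varepsilon>0$, there is an admissible pair, with constants depending only on $n$, such that $Fu\subset\bar B(u,\varepsilon)$ for all $u$ and $\dim\bigcup_uFu=1$.*

(iii) *If $n\ge3$, there is a problem (2.1) in $\mathbb R^n$, satisfying the hypotheses of [3, Theorem 4.2] for every $f$, with the following properties. Along every Lipschitz curve of data $f$ there is a Lipschitz curve of solutions. If the component $x$ of a solution can be chosen continuously for $f$ in a set $D\subset\mathbb R^n$, then $\dim D\le1$.*

*Proof.* Part (i) follows from Lemma 2.3 and Theorem 4.2.

For (ii), take $X,T$ from Theorem 4.1 and put $Fu=\{x\in X:Tx=u\}$. Extend $T$ to $\mathbb R^n$ by Kirszbraun's theorem. The values of $F$ are nonempty and compact, and the pair is admissible with $\alpha=1$ and $\beta=\eta=L$.

For (iii), use this pair and take
$$G=S=F,\qquad g=I,\qquad N=0,\qquad K(u)=\mathbb R^n,\qquad\rho=L^{-4}.$$
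The quantity $k$ in condition (4.1) of [3] can be taken arbitrarily small, so that condition holds. The statement in [3] imposes strong monotonicity on $G$, while its proof uses that of $F$; both hold here.

The solutions are exactly $u=f$ and $x,y,z\in Ff$. Lemma 2.4(ii) gives the curves of solutions. A continuous choice $f\mapsto x(f)$ embeds $D$ in $X$, with inverse $T$. Hence $\dim D\le1$. ∎

**Remark 4.4.** For $n=2$, Theorem 4.2 and [9] show that every admissible $F$ is the inverse of $P\circ h$, where $P$ is a complex polynomial and $h$ is a homeomorphism of the plane. Thus $F$ has finite values and continuous local selections outside a finite set. For $n\ge3$, the mapping constructed above has no continuous selection on any topological disc, however small. The constant $L(n)$ is large, and we have not tried to optimize it.
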